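# Which Samples to Offload in Space-Air-Ground Integrated Networks: Relay Reserves and a Steinitz Lemma for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive data offloading for federated learning (FL) in space-air-ground integrated networks (SAGINs) determines how many samples cross each link. It leaves open which samples cross, although convergence depends on this choice. We ask whether the choice can keep every local dataset representative indefinitely, without transmitting additional samples. The answer is governed by the *reserve* of each relay, the number of samples below which it is never drained. For any tree network and any features in a $d$-dimensional normed space, we give a deterministic rule whose reserves and errors are independent of both the dataset size and the number of rounds. This extends the Steinitz lemma from a single link to trees. For two labels we find the exact threshold: a relay of degree $k$ needs $k-2$ samples. With one sample fewer at a single relay, every rule can be driven to an imbalance linear in the dataset size. For $C$ labels, a reserve of $(C-1)(k-2)$ suffices, and this is exact among rules in which each link decides on its own.

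## I. Introduction

The convergence of FL depends on how far the local datasets differ from the global one. This heterogeneity is usually treated as a fixed property of the clients. When samples migrate to follow the available computing power, it also depends on the offloading protocol.

### A. Motivation and Key Questions

Han, Fang, Hosseinalipour, Chiang and Brinton [1] proposed such a protocol for SAGINs. In each round, a latency optimizer moves non-sensitive samples among ground devices, air nodes and the serving satellite. The optimizer outputs only cardinalities. The convergence bound contains a heterogeneity parameter $\delta_r$ that depends on the identities of the samples, and this parameter is supplied by assumption.

Cardinalities alone can do real damage. Suppose an empty air node receives one sample and must forward it in the next round. If it is told to serve one device whenever the label is 1, and another device otherwise, then repeated load balancing sorts the data by label. The air node never has a choice.

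This raises three questions. Can a bounded stock at each relay prevent such sorting forever? How large must the stock be? What does it imply for $\delta_r$?

### B. Main Contributions

- **A Steinitz lemma for trees:** For arbitrary vector features, bounded reserves keep the imbalance within a constant of its initial value for all time (Theorem 1). The rule works from any placement, against an adaptive scheduler, and with no reserve at ground devices.
- **Exact reserves:** For two labels, bounded imbalance is possible if and only if every node of degree $k$ has reserve at least $k-2$. For $C$ labels and link-local rules, the exact threshold is $(C-1)(k-2)$. Below either threshold, the worst-case imbalance is linear (Theorems 2–4).
- **Consequences for convergence:** For losses such as least squares, the contribution of $n$ offloadable samples to $\delta_r^2$ can be held at $O(n^{-2})$ after one initial placement. Reshuffling them uniformly in every round gives order $n^{-1}$ (Section V).

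### C. Related Works

**Data offloading in FL:** Wang et al. [2] optimize offloading using similarities between devices. SatDL [3] optimizes a class-level redistribution before training. In our problem the volumes are imposed by another optimizer and keep changing.

**The Steinitz lemma and vector balancing:** Vectors of norm at most one in $\mathbb R^d$ that sum to zero can be ordered so that every prefix sum has norm at most $d$ [4]. A Euclidean bound of $O(\sqrt d)$ was recently announced [5]. Such an order solves our problem on a path, where each node can hold a consecutive block. It gives no rule at a branching node.

The online Steinitz problem [6] places arriving vectors in an array, and its optimal error grows with the number of vectors. Fully dynamic balancing [7] keeps the error bounded by reassigning additional vectors, which our model forbids. To our knowledge, no bound independent of the dataset size was known in our model even for a star with three leaves. We use the standard extreme-point rounding of [4], [8]. The new ingredient is an invariant that keeps fractional ownership close to physical location.

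**Buffers and apportionment:** Amanatidis et al. [9] obtain online envy-freeness guarantees with a buffer linear in the number of agents and in the number of item values. Their algorithm chooses the recipients, and allocated items never return. Our label rule uses the Jefferson–D'Hondt sequence [10], and controlling errors link by link is an idea from quasirandom load balancing [11]. Our first lower bound is in the spirit of those for balancing games [12] and the carpool problem [13].

Section II gives the model and Section III the selection rules. Section IV determines the minimal reserves. Sections V and VI apply the results to FL, and Section VII lists what remains open.

## II. Problem Setup

In [1], a departing satellite hands its whole dataset to its successor, so the space layer acts as one node. It is linked to the air nodes, and each air node is linked to its own ground devices. The network is therefore a tree. We allow any tree with $M\ge2$ nodes and write $k_u$ for the degree of node $u$.

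Node $u$ stores $D_u=P_u\cup O_u$. The sensitive samples $P_u$ never move. The sets $O_u$ partition a *pool* $O$ of $n$ non-sensitive samples, and $n_u=|O_u|$.

Each node has an integer *reserve* $m_u\ge0$, and we put $m_{\rm tot}=\sum_um_u$. A size vector is *admissible* if $n_u\ge m_u$ for all $u$. A scheduler issues *requests* $u\to v$ between adjacent nodes, and such a request is *legal* if $n_u>m_u$. A *selection rule* must answer each legal request by moving exactly one sample of $O_u$ to $v$. The scheduler may observe all earlier choices.

Each pool sample has a feature vector $\phi(x)$ in a $d$-dimensional normed space, with $\|\phi(x)\|\le1$ and $\sum_{x\in O}\phi(x)=0$. The error at $u$ and the total *imbalance* are

$$S_u=\sum_{x\in O_u}\phi(x),\qquad \Delta=\sum_u\|S_u\|.$$

In the *label setting*, sample $x$ has a label $y(x)\in\{1,\dots,C\}$. The pool has label histogram $\nu$, and $p=\nu/n$. We take $\phi(x)=e_{y(x)}-p$ with the norm $\frac12\|\cdot\|_1$. Then $\|S_u\|/n_u$ is the total variation distance between the label distribution of $O_u$ and $p$.

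**Remark 1.** Any offloading round that ends at an admissible size vector is a sequence of legal requests, with the prescribed number on each link. To see this, orient the links by their net flows. The orientation is acyclic, so each node can receive all its inflow before it sends anything. In particular, the scheduler can reach every admissible size vector from every state. A relay may then forward a sample received in the same round, so we preserve link volumes but make no claim about timing within a round.

**Remark 2.** Arbitrary schedules can arise from latency minimization. If communication is negligible and processing rates vary between rounds, the optimal dataset sizes are proportional to those rates.

## III. Methodology Overview

### A. Selection by Fractional Ownership

If samples were divisible, a sender could pass on the same fraction of each of its samples, and $\Delta$ would never increase. We run such a process virtually. An *ownership matrix* $X$ gives node $j$ a share $X_{j,x}\ge0$ of sample $x$, with $\sum_jX_{j,x}=1$. A node may own shares of samples stored elsewhere. A sample is *split* if it has more than one owner.

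For a link $\{u,v\}$, let $V_{uv}$ be the set of nodes on the side of $u$. Define

$$\gamma_{uv}=\sum_{x\in O_u}\sum_{j\in V_{vu}}X_{j,x},\qquad \rho=(d+1)(M-1),\qquad \Lambda=\rho M .$$

Thus $\gamma_{uv}$ is the mass stored at $u$ and owned across the link. Unless stated otherwise, each sample is initially owned by the node that stores it.

**Algorithm 1: Serving a request $u\to v$ with general features**

1. If $\gamma_{uv}<\rho+1$, transfer a fraction $\theta$ of every share of $u$ to $v$. Choose $\theta\in[0,1]$ so that $\gamma_{uv}=\rho+1$, or take $\theta=1$ if this is impossible.
2. Redistribute the shares of the samples in $O_u$ so that at most $\rho$ of them are split, preserving $\sum_{x\in O_u}X_{j,x}\,(1,\phi(x))$ for every node $j$.
3. Send a sample of $O_u$ whose owners all lie in $V_{vu}$.

Step 2 amounts to finding a vertex of a polytope. The matrix can be kept at a gateway that knows the pool's features. Only Step 3 moves a sample.

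**Theorem 1.** *Suppose $m_u\ge(k_u-1)\Lambda$ for all $u$. Then Algorithm 1 serves every sequence of legal requests, and the following hold at all times.*

*(a) From any initial placement, with imbalance $\Delta^{(0)}$,*

$$\Delta\le\Delta^{(0)}+2(M-1)\Lambda .$$

*Moreover, $S_u$ is within distance $2k_u\Lambda$ of $n_u\mathcal H$, where $\mathcal H$ is the convex hull of the initial mean features of the nonempty sets $O_j$.*

*(b) For any initial sizes, the initial placement and ownership can be chosen so that $\|S_u\|\le k_u\Lambda$ for all $u$.*

The proof is in Appendix A. Part (a) covers the initial state of [1], with empty relays and non-IID ground data. For $M=2$, moving the whole pool across the link recovers the Steinitz lemma with constant $2(d+1)$.

### B. Selection by Apportionment

For labels, much smaller reserves suffice. Choose numbers $\pi_y\in(\nu_y,\nu_y+1)$ with pairwise irrational ratios, which serves to avoid ties. List the pairs $(y,i)$ with $1\le i\le\nu_y$ in increasing order of $i/\pi_y$. Let $A(t)$ be the label histogram of the first $t$ entries, so that $A(n)=\nu$.

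Root the tree at a leaf, and let $t_v$ be the number of pool samples in the subtree of $v$.

**Algorithm 2: Serving requests with labels**

1. Initially, give each node $u$ the histogram
$$a_u=A(t_u)-\sum_{v\text{ child of }u}A(t_v).\tag{1}$$
2. When a request changes $t_v$ from $t-1$ to $t$, or from $t$ to $t-1$, send any sample that has the label of the $t$-th entry.

We call a deterministic rule *link-local* if the label crossing a link depends only on the initial placement and the requests made so far on that link. Algorithm 2 is link-local. The issue is whether the sender always has the required label.

**Theorem 2.** *Suppose $m_u\ge(C-1)(k_u-2)$ for all $u$, and the initial sizes are admissible. Then the placement (1) exists, Algorithm 2 serves every sequence of legal requests, and $\|S_u\|\le Ck_u$ at all times.*

The proof is in Appendix B. Like Theorem 1(b), this result requires one initial redistribution of the pool.

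## IV. Reserve Optimization

We now fix the tree and the reserves and let $n$ grow. Constants may depend on the tree, the reserves and $C$. The rule may choose its initial placement.

### A. Case I: Arbitrary Rules

**Theorem 3.** *Suppose a node $u$ of degree $k$ has $m_u<k-2$. For every large multiple $n$ of $2k-2$, there is a two-label pool on which the scheduler can force*

$$\Delta\ge\frac{n}{8k^4}-O(1)$$

*within $O(n)$ requests, against every deterministic or randomized rule.*

The proof is in Appendix C. Large reserves at other nodes cannot compensate for the deficient one.

**Remark 3.** Adaptivity affects only how soon the failure occurs. A scheduler that picks legal requests uniformly at random follows the strategy of Theorem 3, from any state, with probability at least $(2M)^{-O(n)}$. It therefore reaches the same imbalance almost surely, although it may take very long.

### B. Case II: Link-Local Rules

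**Theorem 4.** *Suppose a node $u$ has $m_u<(C-1)(k_u-2)$. There is $\kappa>0$ such that, for every large $n$, some $C$-label pool allows the scheduler to force $\Delta\ge\kappa n$ against every link-local rule.*

The proof is in Appendix D. Together with Theorem 2, these results determine the thresholds.

**Corollary 1.** *A rule that maintains $\Delta=o(n)$ on all two-label pools exists if and only if $m_u\ge k_u-2$ for every $u$. A link-local rule that does so on all $C$-label pools exists if and only if $m_u\ge(C-1)(k_u-2)$ for every $u$. When the relevant condition holds, one can maintain $\Delta\le2C(M-1)$.*

## V. Convergence Analysis

Let $F$, $F^o$ and $\ell_u$ be the averages of the sample loss $\ell(x;w)$ over all data, over the pool and over $D_u$, respectively. The heterogeneity assumption of [1], in the gradient form used in its proof, requires in round $r$ that

$$\|\nabla\ell_u(w)-\nabla F(w)\|_2^2\le c_r\|\nabla F(w)\|_2^2+\delta_r^2\tag{2}$$

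for all $w$ and all nonempty nodes. Consider $L$-smooth losses, $H$ local steps and learning rates $\eta_r\le1/(2\sqrt{1+c_r}\,HL)$. Heterogeneity then enters the bound of [1, Theorem 1] through the term

$$4H^2L^2\,\frac{\sum_r\eta_r^3\delta_r^2}{\sum_r\eta_r}.$$

Our benchmark is a perfectly mixed pool, for which the local losses would be

$$\bar\ell_u=\frac{1}{|D_u|}\Big(\sum_{x\in P_u}\ell(x;\cdot)+n_uF^o\Big).$$

Any heterogeneity among these losses is due to the sensitive samples.

**Assumption 1.** The functions $g_x=\nabla\ell(x;\cdot)-\nabla F^o$, $x\in O$, span a space of dimension $d$. For some $c_*\ge0$ and $\delta_*>0$, they satisfy $\|g_x(w)\|_2^2\le c_*\|\nabla F(w)\|_2^2+\delta_*^2$ for all $w$.

For strongly convex least squares with $s$ parameters, this holds with $d\le s(s+3)/2$, whatever the value of $n$.

**Theorem 5.** *Under Assumption 1, run Algorithm 1 with $\phi(x)=g_x$ and with the reserves and initialization of Theorem 1(b). Let $\varepsilon_r$ be the maximum of $k_u\Lambda/|D_u|$ over the nonempty nodes in round $r$. If the losses $\bar\ell_u$ satisfy (2) with parameters $(\bar c_r,\bar\delta_r)$, then the actual losses satisfy it with*

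$$c_r=2\bar c_r+2c_*\varepsilon_r^2,\qquad \delta_r^2=2\bar\delta_r^2+2\delta_*^2\varepsilon_r^2 .$$

*Proof.* Equip the span with the norm

$$\|g\|=\sup_w\frac{\|g(w)\|_2}{(c_*\|\nabla F(w)\|_2^2+\delta_*^2)^{1/2}}.$$

The $g_x$ sum to zero and have norm at most one. By Theorem 1(b), the function $\nabla\ell_u-\nabla\bar\ell_u=S_u/|D_u|$ has norm at most $\varepsilon_r$. Now apply $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$. ∎

Fix $M$, $d$ and $\delta_*$, and suppose every node holds $\Theta(n)$ samples, including $\Theta(n)$ from the pool. The additional term in $\delta_r^2$ is then $O(n^{-2})$. A fresh uniformly random placement instead gives

$$\mathbb E\|\nabla\ell_u(w)-\nabla\bar\ell_u(w)\|_2^2=\frac{n_u(n-n_u)}{(n-1)|D_u|^2}\cdot\frac1n\sum_{x\in O}\|g_x(w)\|_2^2 ,$$

which is of order $n^{-1}$ times the gradient variance.

The threshold is also visible in $\delta_r$. Take two labels, no sensitive data and $\ell(x;w)=\frac12(w-\mathbf 1[y(x)=1])^2$. The smallest valid $\delta_r$ is $\max_u\|S_u\|/n_u$, which is at least $\Delta/n$. With reserves $m_u\ge k_u-2$, Theorem 2 keeps it at most $\max_u2k_u/n_u$. If one relay falls short by one sample, Theorem 3 forces it to be $\Omega(1)$ in some round.

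## VI. Numerical Example

The network simulated in [1] has 50 ground devices and 5 air nodes, each serving 10 devices. Our formulas give the following values.

| Node | Degree | Reserve, $C=2$ | Reserve, $C=10$ | Error bound, $C=10$ |
|---|---|---|---|---|
| Ground device | 1 | 0 | 0 | 10 samples |
| Air node | 11 | 9 | 81 | 110 samples |
| Space layer | 5 | 3 | 27 | 50 samples |

For ten labels the reserves total 432 samples. This is 0.9% of the pool when 80% of the 60,000 MNIST training samples are non-sensitive. In contrast, $\Lambda=3080(d+1)$ on this network, so Theorem 1 is useful only for much larger pools.

## VII. Conclusion and Future Directions

Bounded relay reserves allow any offloading schedule on a tree to be served indefinitely, with no additional sample traffic and only a bounded increase in imbalance. We determined the minimal reserves for two labels, and for any number of labels under link-local rules.

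Three questions remain open. For $C\ge3$ and unrestricted rules, we only locate the threshold between $k-2$ and $(C-1)(k-2)$. For general features, we do not know whether the dependence on $M$ is necessary. Finally, the proof of Theorem 1 relies on the absence of cycles, so it does not cover networks with device-to-device links.

## Appendix

### A. Proof of Theorem 1

Define the *debt* across a directed link as the mass stored on one side and owned on the other:

$$\beta_{uv}=\sum_{i\in V_{uv}}\ \sum_{x\in O_i}\ \sum_{j\in V_{vu}}X_{j,x}.$$

We use two lemmas, both proved in Appendix E. The first shows that Step 2 is always possible.

**Lemma 1.** *For any ownership matrix and any $Y\subseteq O$, the shares of the samples in $Y$ can be redistributed so that at most $\rho$ of them are split, while $\sum_{x\in Y}X_{j,x}(1,\phi(x))$ is preserved for every $j$.*

**Lemma 2.** *Assume the reserves of Theorem 1, and suppose that*

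$$\beta_{uv}\le\rho\,|V_{uv}|\quad\text{for every directed link }(u,v).\tag{3}$$

*Then Algorithm 1 can serve any legal request, and (3) holds afterwards.*

Under (3), the two debts on each link sum to at most $\rho M=\Lambda$. The mass stored at $u$ and owned elsewhere is at most $\sum_{v\sim u}\beta_{uv}$. The mass owned by $u$ and stored elsewhere is at most $\sum_{v\sim u}\beta_{vu}$. Hence

$$\sum_{x\in O}\big|\mathbf 1[x\in O_u]-X_{u,x}\big|\le k_u\Lambda .$$

With $\mu_u=\sum_xX_{u,x}$ and $\hat S_u=\sum_xX_{u,x}\phi(x)$, this gives

$$|n_u-\mu_u|\le k_u\Lambda,\qquad\|S_u-\hat S_u\|\le k_u\Lambda.\tag{4}$$

Step 1 transfers $\theta(\mu_u,\hat S_u)$ from $u$ to $v$. Steps 2 and 3 change none of the pairs $(\mu_j,\hat S_j)$.

*Part (a).* All debts are initially zero, so (3) and (4) hold forever. By the triangle inequality, $\sum_j\|\hat S_j\|$ never increases from its initial value $\Delta^{(0)}$. Summing (4) and using $\sum_uk_u=2(M-1)$ proves the first claim.

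Each pair $(\mu_j,\hat S_j)$ also stays in the convex cone $\{(\mu,\mu h):\mu\ge0,\ h\in\mathcal H\}$. Thus $\hat S_u=\mu_uh$ for some $h\in\mathcal H$. Since $\|h\|\le1$, (4) gives $\|S_u-n_uh\|\le2k_u\Lambda$.

*Part (b).* Start from $X_{j,x}=n_j/n$ and apply Lemma 1 with $Y=O$. Then $\mu_j=n_j$ and $\hat S_j=0$ for all $j$. Store each unsplit sample at its owner, which gives node $j$ at most $n_j$ samples. Fill the remaining places with the split samples. Every debt is now at most $\rho$, so (3) holds. All $\hat S_j$ remain zero, and (4) proves the claim. ∎

### B. Proof of Theorem 2

Let $\tau(t)\in[0,1)$ be the value $i/\pi_y$ of the $t$-th entry, with $\tau(0)=0$. These values are distinct, so

$$A_y(t)=\lfloor\tau(t)\pi_y\rfloor.\tag{5}$$

The following lemma is proved in Appendix E.

**Lemma 3.** *Let $h\ge1$ and $t,t_1,\dots,t_h\in\{0,\dots,n\}$. If $t-\sum_it_i\ge(C-1)(h-1)$, then $A(t)\ge\sum_iA(t_i)$ coordinatewise.*

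The root has one child, and every other node $u$ has $k_u-1$ children. By Lemma 3, the histograms (1) are nonnegative at every admissible size vector; for childless nodes this is immediate. They have totals $n_u$ and sum to $\nu$, so the initial placement exists.

A legal request preserves admissibility and changes exactly one $t_v$ by one. In (1), this moves one unit of the label named in Step 2 from the sender to the receiver. The sender's new histogram is nonnegative, so it held that label. Hence the request can be served and (1) persists.

By (5), $A(t)=\tau(t)\nu+g$ with $|g_y|<1$ for all $y$. Therefore $A(t)-tp=g-(\sum_yg_y)p$, and $\frac12\|A(t)-tp\|_1\le\|g\|_1\le C$. By (1), $S_u$ is a signed sum of $k_u$ such vectors, because the root's own term $A(n)-np$ vanishes. ∎

### C. Proof of Theorem 3

Write $m=m_u\le k-3$ and $Q=2k-2$. Let $n/Q$ samples have label 1 and weight $Q-1$, and let the others have weight $-1$. The total weight $z_i$ at node $i$ satisfies $|z_i|=Q\|S_i\|$. Put $z=z_u$, and note that $z\equiv-n_u\pmod Q$. Number the links at $u$ by $1,\dots,k$, and let $Z_j$ be the total weight beyond link $j$.

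*1) One interval for each link.* Set $b_i=-m-1+(i-1)(Q-2)$ for $1\le i\le k-1$, and define

$$I_1=(-\infty,b_1],\qquad I_j=[b_{j-1},b_j]\quad(1<j<k),\qquad I_k=[b_{k-1},\infty).$$

We claim that for each $j$ there is a size $s_j\in\{m,\dots,m+Q-1\}$ such that $n_u=s_j$ implies $z\notin I_j$.

For $1<j<k$, the interval contains only $Q-1$ integers. It therefore misses a residue class modulo $Q$, and we choose $s_j$ with $-s_j$ in that class.

For $j\in\{1,k\}$, take $s_j=m$. At this size, $-m\le z\le(Q-1)m$. We have $b_1<-m$. We also have $b_{k-1}>(Q-1)m$, because

$$(k-2)(Q-2)=(k-3)Q+2\ge mQ+2 .$$

*2) The schedule.* By Remark 1, the scheduler can reach, in $O(n)$ requests, a state in which $n_u=m$ and each neighbor of $u$ exceeds its reserve by at least $\lfloor(n-m_{\rm tot})/k\rfloor$.

It then proceeds in phases. In each phase it picks $j$ with $z\in I_j$. Using only link $j$, it moves $n_u$ toward $s_j$ and stops as soon as $z$ leaves $I_j$. The size $n_u$ stays in $\{m,\dots,m+Q-1\}$, so a phase has fewer than $Q$ requests. The scheduler can therefore run $n/(kQ)-O(1)$ phases legally.

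*3) The potential.* Let

$$\Psi(z)=\sum_{i=1}^{k-1}\max\{z-b_i,0\},\qquad\Phi=\Psi(z)+\sum_{j=1}^k(j-1)Z_j .$$

During a phase on link $j$, the sum $z+Z_j$ and all other $Z_i$ are constant. So $\Phi$ changes exactly as $\Psi(z)-(j-1)z$ does. This function is constant on $I_j$ and is larger by at least one at every integer outside $I_j$. Each phase thus raises $\Phi$ by at least one, whichever samples are selected.

At all times $|\Phi-\Psi(0)|\le(k-1)\sum_i|z_i|\le kQ\Delta$. Hence, either before the first phase or after the last,

$$\Delta\ge\frac{n}{2k^2Q^2}-O(1)\ge\frac n{8k^4}-O(1).\qquad∎$$

### D. Proof of Theorem 4

Write $k=k_u$, $m=m_u$ and $\epsilon=1/(2(C-1)(k-2))$. Fix a positive probability vector $q$ such that $1,q_1,\dots,q_{C-1}$ are linearly independent over $\mathbb Q$. Choose a pool with $|\nu_y-nq_y|\le1$ for all $y$.

*1) Every label sequence overshoots.* By Kronecker's theorem [14, Ch. XXIII], the positive integer multiples of $(q_1,\dots,q_{C-1})$ are dense modulo one. By compactness of the torus, there is a $T$, independent of $n$, with the following property. For every $\xi\in\mathbb R^C$, some $t\in\{0,\dots,T\}$ makes the fractional part of $tq_y+\xi_y$ exceed $1-\epsilon$ for all $y<C$.

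Let $B(t)$ be the histogram of the first $t$ terms of any label sequence, and put $\xi_y=\max_{0\le t\le T}(B_y(t)-tq_y)$. For $t\le T$ we have $B_y(t)\le\lfloor tq_y+\xi_y\rfloor$. Summing over $y$ at the value of $t$ just described gives

$$\sum_y\xi_y\ge(C-1)(1-\epsilon).\tag{6}$$

*2) The overshoots add up at the relay.* Bring the system to a state in which all nodes are at their reserves, except the neighbor of $u$ on link 1. Let $a$ be the histogram at $u$, so $\sum_ya_y=m$.

Starting from this state, let $B_1(t)$ be the histogram of the first $t$ samples pulled into $u$ over link 1. For $j\ge2$, let $B_j(t)$ be that of the first $t$ samples pushed out over link $j$. By link-locality, each $B_j$ is independent of the requests on the other links.

Put $E_j(t)=B_j(t)-tq$, whose coordinates sum to zero. Define

$$E^*=\max_y\ \max_{0\le t\le n-m_{\rm tot}}|E_{1,y}(t)|,\qquad W=n-m_{\rm tot}-kT .$$

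Fix a label $y$. For $j\ge3$, let $\xi_{j,y}$ be the maximum of $E_{j,y}$ on $\{0,\dots,T\}$, attained at $t_{j,y}$. Put $\sigma_y=\sum_{j\ge3}t_{j,y}\le kT$.

For each $0\le t<W$, the following continuation is legal: pull $t+\sigma_y$ samples over link 1, push $t$ over link 2, and push $t_{j,y}$ over each link $j\ge3$. The number of samples of label $y$ left at $u$ is nonnegative, so

$$a_y+E_{1,y}(t+\sigma_y)-E_{2,y}(t)\ge\sum_{j\ge3}\xi_{j,y}.$$

Average this inequality over $t$. Replacing $E_{1,y}(t+\sigma_y)$ by $E_{1,y}(t)$ changes the average by at most $2kTE^*/W$. Now sum over $y$, which cancels the terms $E_1(t)$ and $E_2(t)$, and apply (6) to each $j\ge3$:

$$m+\frac{2CkTE^*}{W}\ge(k-2)(C-1)(1-\epsilon)=(k-2)(C-1)-\frac12\ge m+\frac12 .$$

Thus $E^*\ge W/(4CkT)=\Omega(n)$.

*3) The resulting imbalance.* Take $y$ and $t$ attaining $E^*$. Pulling $t$ samples over link 1 changes coordinate $y$ of $S_u$ by $B_{1,y}(t)-tp_y$, which has absolute value at least $E^*-1$. Since the coordinates of $S_u$ sum to zero, each has absolute value at most $\frac12\|S_u\|_1$. Hence $\Delta\ge(E^*-1)/2$ either before or after these requests. ∎

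### E. Proofs of the Lemmas

*1) Proof of Lemma 1.* Consider the nonnegative $M\times|Y|$ matrices with unit column sums and the prescribed values of $\sum_{x\in Y}X_{j,x}(1,\phi(x))$. They form a nonempty polytope. The equations for the last row follow from the others, so the system has rank at most $|Y|+(M-1)(d+1)=|Y|+\rho$. A vertex has at most that many nonzero entries. Every column has at least one, so at most $\rho$ columns have more than one. ∎

*2) Proof of Lemma 2.* Let the request be $u\to v$. Step 2 changes no debt and no $\gamma_{uv'}$, because it preserves each owner's mass on $O_u$. For every link other than $\{u,v\}$, the nodes $u$ and $v$ lie on the same side. So Steps 1 and 3 do not change the debts on those links either.

We first show that Step 3 is possible. Suppose $\gamma_{uv}\ge\rho+1$ after Step 1. After Step 2, the split samples contribute at most $\rho$ to $\gamma_{uv}$. Some unsplit sample of $O_u$ is therefore owned in $V_{vu}$.

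Otherwise $\theta=1$, so $u$ owns nothing and $n_u=\sum_{v'\sim u}\gamma_{uv'}$. If $u$ is a leaf, every sample of $O_u$ qualifies. If $k_u\ge2$, we use legality and the bounds $\gamma_{uv'}\le\beta_{uv'}\le\rho(M-1)$ for $v'\ne v$. They give

$$\gamma_{uv}\ge(k_u-1)\rho M+1-(k_u-1)\rho(M-1)\ge\rho+1,$$

so this case cannot occur.

It remains to check the two debts on $\{u,v\}$. Step 1 can only decrease $\beta_{vu}$. Step 3 leaves $\beta_{vu}$ unchanged and decreases both $\beta_{uv}$ and $\gamma_{uv}$ by one. If Step 1 was skipped, (3) follows.

If Step 1 was performed, then $\gamma_{uv}\le\rho$ after Step 3. The set $V_{uv}$ is the disjoint union of $\{u\}$ and the sets $V_{v'u}$ over the neighbors $v'\ne v$ of $u$. Mass stored in $V_{v'u}$ and owned in $V_{vu}$ is counted in $\beta_{v'u}$. Hence

$$\beta_{uv}\le\gamma_{uv}+\sum_{v'\ne v}\beta_{v'u}\le\rho+\rho\sum_{v'\ne v}|V_{v'u}|=\rho\,|V_{uv}|.\qquad∎$$

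*3) Proof of Lemma 3.* Put $a=A(t)-\sum_iA(t_i)$ and $\sigma=\sum_i\tau(t_i)$. By (5), for every $y$,

$$0\le\lfloor\sigma\pi_y\rfloor-\sum_iA_y(t_i)\le h-1 .$$

If $\tau(t)\ge\sigma$, the left inequality gives $a\ge0$. If $\tau(t)<\sigma$, the right inequality shows that every coordinate of $a$ is at most $h-1$. The $C$ coordinates sum to at least $(C-1)(h-1)$, so none is negative. ∎
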